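# A Sharp Threshold for Sampling Directed Acyclic Graphs from Modular Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A distribution on directed acyclic graphs (DAGs) is modular if it arises by letting each node draw its parent set independently and then conditioning on acyclicity. We ask when such a distribution can be sampled in polynomial time. Let $P_{ij}$ be the probability, before conditioning, that node $i$ draws $j$ as a parent. For explicitly listed rational weights, we show that if the spectral radius of $P$ is at most 1, then exact sampling takes expected polynomial time and the normalizing constant has a fully polynomial randomized approximation scheme. We then classify every finite set of local weight functions, applied to arbitrary candidate parents. Apart from a trivial deterministic case, and unless NP = RP, sampling is tractable exactly when each function gives at most one parent on average. For example, fix $K\ge2$ and a rational weight $\lambda>0$ per edge, and consider the acyclic subgraphs of digraphs of maximum indegree $K$. Exact sampling takes linear expected time for $\lambda<1/(K-1)$ and quadratic expected time at equality. Above this value, even approximate sampling is NP-hard.

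## 1 INTRODUCTION

This paper concerns the following task. Each node $i$ of an $n$-element set $V$ assigns a nonnegative weight $w_i(S)$ to each of its possible parent sets $S$. We wish to draw a DAG $G$ on $V$ with probability proportional to $\prod_i w_i(G_i)$, where $G_i$ is the parent set of $i$. Such *modular* distributions are the standard priors and posteriors in Bayesian learning of Bayesian networks (Friedman and Koller, 2003).

For general weights, the known exact algorithms are exponential in $n$. Talvitie et al. (2019) gave a sampler that runs in time $3^n n^{O(1)}$, and Harviainen and Koivisto (2024) reduced the expected time to $O(2.829^n)$. The normalizing constant can be computed with $O(2.985^n)$ arithmetic operations (Koivisto and Röyskö, 2020), and computing it is #P-hard (Harviainen and Koivisto, 2023).

Two classical cases are polynomial. If the parent sets must respect a fixed node order, they are independent (Buntine, 1991). If each node has at most one parent, the matrix-tree theorem applies (Colbourn et al., 1996; Meilă and Jaakkola, 2006). With two parents, finding a heaviest DAG is already NP-hard (Chickering, 1996). Polynomial bounds are also known for DAGs of bounded vertex cover number (Harviainen and Koivisto, 2023) and for a Markov chain under statistical assumptions on the data (Zhou and Chang, 2023).

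Talvitie et al. (2019) found a further polynomial case, in which $w_i(S)$ depends only on $|S|$. For the uniform distribution, see also Gabryelski et al. (2026). These algorithms need the nodes to be interchangeable. They no longer apply when each node is restricted to its own candidate parents, as is common in applications. This raises the question of which local weights remain tractable however the candidates are chosen.

We answer this question for every finite set of local weight functions. The boundary is *one parent on average*, measured before conditioning on acyclicity, and the boundary itself is tractable. The result is an analogue for DAGs of the computational threshold of the hard-core model (Weitz, 2006; Sly, 2010). Our algorithm works under a more general spectral condition, which contains both classical cases and places no bound on the sizes of the parent sets or the ratios of the weights.

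The sampler reduces to the algorithm of Wilson (1996) when every node has at most one parent. The usual explanation of that algorithm uses the fact that simultaneous cycles are disjoint (Guo et al., 2019), which fails with two parents. We use instead the principle of partially recursive acceptance–rejection (Huber, 2017); see also Anand and Jerrum (2022). The main new ingredients are an inequality that accounts for all nested rejections without loss, and a perturbation that makes it effective at the critical point. The hardness proof follows Sly (2010) in using random graphs as gadgets, here analyzed through branching processes.

Section 2 states the results and outlines the proofs. Section 3 gives the algorithm and Section 4 the classification. Section 5 discusses their use and limitations.

## 2 OVERVIEW

We first define the problems and the cost model, and then state the results.

### 2.1 PROBLEMS

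**DAG SAMPLING**
*Input:* A set $V$ of $n$ nodes and, for each $i\in V$, a list of sets $S\subseteq V\setminus\{i\}$ with positive rational weights $w_i(S)$. Unlisted sets have weight zero.
*Output:* A random DAG $G$ on $V$, with probability proportional to $w(G):=\prod_i w_i(G_i)$.

The *normalizing constant* is the sum of $w(G)$ over all DAGs. We assume that it is positive. To test this, repeatedly place any node that has a listed set consisting of already placed nodes, and check that all nodes get placed.

Let $\mu_i$ be $w_i$ normalized to a probability distribution. Define the *parent matrix* $P$ by

$$P_{ij}:=\sum_{S\ni j}\mu_i(S),$$

and let $\rho$ be its spectral radius. A fixed node order gives $\rho=0$. The $i$th row sum of $P$ is the mean number of parents under $\mu_i$, so $\rho\le1$ whenever all these means are at most 1.

A *rule* of arity $K$ is a nonzero function $f$ from the subsets of $\{1,\dots,K\}$ to the nonnegative rationals. Its *mean* is

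$$m(f):=\frac{\sum_S|S|f(S)}{\sum_S f(S)}.$$

A rule is *deterministic* if only one set has positive weight. For a fixed finite set $\Gamma$ of rules, we consider the following restriction.

**DAG SAMPLING($\Gamma$)**
*Input:* A set $V$ in which each node either has no candidate parents, or has a rule $f\in\Gamma$ and a tuple of distinct other nodes as candidates, one for each slot of $f$.
*Output:* As above, where each node weights the subsets of its candidates by its rule. A node without candidates has no parents.

### 2.2 MODEL OF COMPUTATION

Polynomial time refers to bit operations as a function of the input length, with access to fair random bits. In this model, rational linear systems can be solved exactly in polynomial time, and an explicit rational distribution can be sampled exactly in expected polynomial time. Linear and quadratic bounds refer to the word RAM.

A fully polynomial randomized approximation scheme (FPRAS) achieves relative error $\delta$ with probability at least $3/4$, in time polynomial in the input length and $1/\delta$.

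### 2.3 RESULTS

**Theorem 1.** *On inputs with $\rho\le1$, DAG SAMPLING can be solved exactly in expected polynomial time, and the normalizing constant has an FPRAS.*

*Given a rational $\alpha\in(0,1)$ with $\rho\le\alpha$, and after polynomial-time preprocessing, one sample takes at most $n/(1-\alpha)$ draws from the distributions $\mu_i$ in expectation. The remaining work is linear in the number and total size of the drawn sets.*

**Theorem 2.** *Let $\Gamma$ be a finite set of rules.*

*(a) Suppose that every rule in $\Gamma$ has mean at most 1, or that every rule in $\Gamma$ is deterministic. Then DAG SAMPLING($\Gamma$) can be solved exactly in expected polynomial time, and the normalizing constant has an FPRAS.*

*(b) Otherwise, unless NP = RP, no expected polynomial-time algorithm solves DAG SAMPLING($\Gamma$) to within total variation distance $1/2$. Under the same assumption, for some $c>1$, no randomized polynomial-time algorithm approximates the normalizing constant within a factor $c^n$. Both claims hold even if each node is a candidate of at most $K$ nodes, where $K$ is the arity of any rule in $\Gamma$ of mean greater than 1.*

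In particular, the constant 1 in Theorem 1 cannot be increased unless NP = RP. For the symmetric weights of Talvitie et al. (2019), the boundary is a single linear inequality.

**Corollary 3.** *Fix $K\ge2$ and nonnegative rationals $w(0),\dots,w(K)$ with $w(0)>0$. Given a digraph of maximum indegree at most $K$, consider sampling a spanning acyclic subgraph $G$ with weight $\prod_i w(|G_i|)$. If*

$$\sum_{k=2}^K (k-1)\binom Kk w(k)\le w(0),$$

*then exact sampling takes $O(n^2)$ expected time, and $O(n)$ if the inequality is strict. If the inequality fails, then the conclusions of Theorem 2(b) hold, even when all outdegrees are at most $K$ as well.*

For $w(k)=\lambda^k$, the condition is $\lambda\le1/(K-1)$. Thus uniform sampling is tractable with two candidates per node and hard with three. For weights that make the indegrees $0,\dots,d$ equally likely before conditioning, $d=2$ is tractable and $d=3$ is hard. In both examples, the tractable case lies exactly on the boundary.

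*Remark 1.* Exact counting remains #P-hard when $\rho\le1$. In an undirected graph with degrees between 1 and 3, let each node choose either no parents, with weight 1, or all its neighbors, with weight $\lambda\le1/2$. All means are at most 1, and the normalizing constant is the independence polynomial at $\lambda$. Interpolation gives the number of independent sets, which is #P-hard to compute (Greenhill, 2000).

### 2.4 OUTLINE

The sampler draws the parents of a node $v$ and then recursively samples their ancestors. If one of those ancestors has $v$ as a parent, it discards the attempt and starts over at $v$. This is exact for every modular distribution, but the nested restarts can be expensive.

Each restart at $v$ is caused by some node drawing $v$ as a parent. Restarts can therefore be counted as offspring in a branching process with mean matrix $P$, which gives the bound for $\rho<1$.

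At $\rho=1$, that process can have infinite expected size. We add a small, node-dependent weight to the empty parent set. This weight is rarely used in the output, yet it makes the expected number of draws that branch polynomial. There may still be exponentially many other draws. They form loop-erased random walks, whose results we sample directly.

For hardness, we use a rule of mean greater than 1 to build a network in which almost any surviving input reaches any surviving output. When such networks are joined according to a digraph, conditioning on acyclicity selects a nearly minimum feedback arc set.

### 2.5 NOTATION

For $U\subseteq V$, draw the sets $G_i\sim\mu_i$, $i\in U$, independently. Let $Z(U)$ be the probability that the induced digraph $G[U]$ is acyclic, and let $\nu_U$ be the distribution conditional on this event. The sets $G_i$ may contain nodes outside $U$. Our target is $\nu_V$, and $Z(U)\ge Z(V)>0$.

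For $v\in U$, let $\mathrm{An}_U(v)$ consist of $v$ and its ancestors in $G[U]$. We write $U-v$ for $U\setminus\{v\}$, $h(S)$ for $\sum_{u\in S}h_u$, and $x^+$ for $\max\{x,0\}$.

## 3 PROOF OF THEOREM 1

Let $\alpha\in(0,1]$ be rational with $\rho\le\alpha$. For the first claim of the theorem, take $\alpha=1$.

### 3.1 PREPROCESSING

Consider the strongly connected components of the digraph of positive entries of $P$. Every cycle of positive probability lies within one component. The components are therefore independent under $\nu_V$, and we sample each separately, ignoring parents outside it. Listed sets that thereby become equal are kept as distinct outcomes.

Let $P_C$ be the submatrix of a component. If $\alpha I-P_C$ is singular, then $P_C$ has spectral radius $\alpha$, and the Perron–Frobenius theorem shows that the kernel is spanned by a positive vector. Otherwise the spectral radius is smaller than $\alpha$, and $(\alpha I-P_C)^{-1}\mathbf 1$ is positive. Either vector can be computed in polynomial time.

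We may thus assume that we have a positive rational vector $h$ with

$$Ph\le\alpha h. \tag{1}$$

From now on we use only (1), and not strong connectivity. If all row sums of $P$ are at most $\alpha$, we can skip the preprocessing and take $h=\mathbf 1$.

### 3.2 SAMPLING

Each node is either *free* or *assigned* a parent set. Initially all nodes are free. While free nodes remain, the algorithm makes a *top-level call* VISIT($r$), where $r$ is a free node with the smallest value $h_r$.

> **VISIT($v$)**
> 1. Draw $G_v$ from $\mu_v$. The node $v$ is now assigned.
> 2. For each $u\in G_v$ in turn: if $u$ is free, call VISIT($u$).
> 3. Consider the nodes that the calls in line 2 left assigned. If one of them has $v$ as a parent, free all of them, free $v$, and go to line 1. Otherwise return.

One pass through the three lines is a *trial*. It is *accepted* if it returns and *rejected* otherwise. A rejection restores the initial state, so the trials of a call are independent and identically distributed.

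We keep the assigned nodes on a stack and maintain the number of assigned children of each node. The test in line 3 then checks whether the counter of $v$ has grown since line 1. The total work is linear in the number and total size of the drawn sets.

**Lemma 4.** *Suppose VISIT($v$) is called when the set of free nodes is $U$. Each trial is accepted with probability $Z(U)/Z(U-v)$. The call terminates almost surely, and the nodes it leaves assigned, with their parent sets, are distributed as $(G_i)_{i\in\mathrm{An}_U(v)}$ for $G\sim\nu_U$.*

*Proof.* Suppose $A\subseteq U$ satisfies $G_i\cap U\subseteq A$ for all $i\in A$. Then $G[U]$ is acyclic if and only if both $G[A]$ and $G[U\setminus A]$ are. The event $\mathrm{An}_U(v)=A$ depends only on the parent sets of the nodes in $A$. Consequently,

$$\text{given }\mathrm{An}_U(v)=A\text{ and }(G_i)_{i\in A},\text{ the other parent sets have law }\nu_{U\setminus A}. \tag{2}$$

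We use induction on $|U|$. Consider a configuration drawn from $\mu_v\otimes\nu_{U-v}$. By the induction hypothesis and repeated use of (2), lines 1 and 2 reveal $G_v$ and the parent sets of all nodes in $\bigcup_{u\in G_v\cap U}\mathrm{An}_{U-v}(u)$, with the correct joint law.

Since $G[U-v]$ is acyclic, $G[U]$ has a cycle exactly when a node in this union has $v$ as a parent. Thus the procedure performs rejection sampling from $\mu_v\otimes\nu_{U-v}$, accepting exactly when $G[U]$ is acyclic. This event has probability $Z(U)/Z(U-v)>0$, and the conditional law is $\nu_U$. ∎

By Lemma 4 and (2), the top-level calls together produce an exact sample from $\nu_V$.

### 3.3 NUMBER OF DRAWS

Define the *slack* of node $i$ as $s_i:=h_i-(Ph)_i\ge0$. The *charge* of a call is the sum of the slacks over all its draws, including nested and discarded ones, where a draw at $i$ contributes $s_i$.

If a call starts with free set $U$ and leaves the nodes in $A$ assigned, its *outflow* is $\sum_{i\in A}h(G_i\setminus U)$.

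**Lemma 5.** *For every free set $U\ni v$, the charge $C$ and outflow $O$ of VISIT($v$) satisfy*

$$\mathbb E[C]+\mathbb E[O]\le h_v.$$

*Proof.* We use induction on $|U|$. Consider one trial. Let $C'$ be its charge, let $A'$ consist of $v$ and the nodes left assigned by line 2, and put

$$O':=\sum_{i\in A'}h\big(G_i\setminus(U-v)\big).$$

Condition on $G_v$. We claim that each $u\in G_v$ contributes at most $h_u$ to $C'+O'$ in expectation.

- If $u\notin U$, it contributes exactly $h_u$, through the term $i=v$.
- If $u\in U$ is already assigned when its turn comes, it contributes nothing.
- Otherwise VISIT($u$) starts with a free set $U'\subseteq U-v$. Its contribution is at most its charge plus its outflow, so the induction hypothesis applies.

Adding the charge of line 1 gives

$$\mathbb E[C'+O']\le s_v+(Ph)_v=h_v.$$

Let $p>0$ be the acceptance probability. A rejected trial has $O'\ge h_v$, because some node has $v$ as a parent. In an accepted trial, $O'$ is the outflow of the call. Wald's identity gives $\mathbb E[C']=p\,\mathbb E[C]$. Therefore

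$$p\,\mathbb E[C]+p\,\mathbb E[O]+(1-p)h_v\le h_v,$$

and the claim follows on dividing by $p$. ∎

Suppose $\alpha<1$. In a top-level call VISIT($r$), every draw is made at a node $i$ with $s_i\ge(1-\alpha)h_i\ge(1-\alpha)h_r$. By Lemma 5, the call makes at most $1/(1-\alpha)$ draws in expectation. There are at most $n$ top-level calls, which proves the second paragraph of Theorem 1.

### 3.4 THE CRITICAL CASE

Now let $\alpha=1$, so that the slacks may vanish. We will create slack in proportion to the numbers

$$a_v:=\sum_S\mu_v(S)\prod_{u\in S}\Big(1-\frac{h_u}{h_v}\Big)^+ .$$

The next two lemmas show that $a_v$ bounds the acceptance probability from below and controls the probability of branching from above.

**Lemma 6.** *For all $v\in U\subseteq V$, we have $Z(U)/Z(U-v)\ge a_v$.*

*Proof.* Consider a trial at $v$, and condition on its history up to a call VISIT($u$) in line 2. If this call leaves assigned a node with parent $v$, its outflow is at least $h_v$. By Lemma 5 and Markov's inequality, this has conditional probability at most $h_u/h_v$. Given $G_v=S$, the trial is therefore accepted with probability at least $\prod_{u\in S}(1-h_u/h_v)^+$. Average over $S$ and apply Lemma 4. ∎

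**Lemma 7.** *Let $r$ minimize $h$ on $U$, and let $v\in U$. Then*

$$\Pr_{S\sim\mu_v}\big[\,|S\cap U|\ge2\,\big]\le 10\,a_v h_v/h_r.$$

*Proof.* Put $x_u:=\min\{1,h_u/h_v\}$ and $\xi:=h_r/h_v\le1$. For a set $S$, define

$$\Pi(S):=\prod_{u\in S}(1-x_u),\qquad R(S):=\Pi(S)-1+x(S).$$

Both quantities are nonnegative. Under $\mu_v$ we have $\mathbb E[\Pi(S)]=a_v$, and (1) gives $\mathbb E[x(S)]\le1$. Hence $\mathbb E[\Pi(S)+R(S)]\le2a_v$. It suffices to show that $\Pi(S)+R(S)\ge\xi/5$ whenever $|S\cap U|\ge2$.

If $x(S)\le1/2$, then $\Pi(S)\ge1/2$. Otherwise choose $u\in S\cap U$ with the smallest $x_u$. Then $x_u\ge\xi$ and $x(S-u)\ge x(S)/2>1/4$. It follows that $\Pi(S-u)\le e^{-1/4}<4/5$, and so

$$R(S)=R(S-u)+x_u\big(1-\Pi(S-u)\big)\ge\xi/5. \qquad ∎$$

#### 3.4.1 Padding

Put $\varepsilon:=1/(2n)$. Give each node $i$ an additional outcome $\bot$, a marked copy of the empty set, and define

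$$\mu_i'(\bot):=\frac{\varepsilon a_i}{1+\varepsilon a_i},\qquad \mu_i'(S):=\frac{\mu_i(S)}{1+\varepsilon a_i}.$$

Primes will refer to this padded instance. It satisfies (1) with the same $h$, and its slacks obey

$$s_i'\ge\frac{\varepsilon a_ih_i}{1+\varepsilon a_i}. \tag{3}$$

Within a top-level call that starts with free set $U$, call a draw *branching* if it contains at least two nodes of $U$.

**Proposition 8.** *Run the algorithm on the padded instance. With probability at least $1/2$, the output contains no $\bot$, and conditionally on this it has law $\nu_V$. Each top-level call makes at most $20n$ branching draws in expectation.*

*Proof.* Padding multiplies the weights of all unmarked DAGs by the same factor, which gives the conditional law.

If $a_v=0$, then $v$ never draws $\bot$. Otherwise $a_v'=(1+\varepsilon)a_v/(1+\varepsilon a_v)$, and Lemma 6 for the padded instance yields

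$$\nu_V'(G_v=\bot)=\mu_v'(\bot)\frac{Z'(V-v)}{Z'(V)}\le\frac{\mu_v'(\bot)}{a_v'}\le\varepsilon .$$

A union bound proves the first claim.

Consider a top-level call VISIT($r$). By Lemma 7 and (3), a draw at $i$ is branching with probability at most $10s_i'/(\varepsilon h_r)$, whatever the history. The expected number of branching draws is thus at most $10/(\varepsilon h_r)$ times the expected charge. By Lemma 5, this is at most $10/\varepsilon=20n$. ∎

We repeat the padded algorithm until its output is unmarked, which takes at most two rounds in expectation. It remains to simulate one round efficiently.

#### 3.4.2 Skipping Non-branching Draws

Fix a top-level call with initial free set $U$. Suppose the algorithm is about to draw at $v$, and let $Y$ be the set of currently free nodes, including $v$. Call an outcome $S$ a *step to $j$* if $S\cap U=\{j\}$ and $j\in Y$. Call all other outcomes *terminal*. A *stretch* is the part of the execution from the present moment through the first terminal draw. The next stretch starts at the next draw, with its own set $Y$.

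During a stretch, the nested calls starting from $v$ form a path. A step to a node outside the path extends it. A step to a node $j$ on the path causes a rejection at $j$, which erases the loop and draws again at $j$. Thus the state at the end of the stretch is given by the loop erasure of a Markov chain on $Y$, stopped at its first terminal outcome.

This chain stops almost surely from every starting node. Otherwise there would be a nonempty set of nodes each of which always has a parent in the set, contradicting $Z'(V)>0$.

We generate the loop erasure directly as a Laplacian random walk (Lawler, 1987). Suppose its first nodes $v=z_0,\dots,z_k$ are known. The outcome retained at $z_k$ is the one drawn on the last visit to $z_k$. By the Markov property, the chain from that visit on is a chain started at $z_k$ and conditioned not to enter $\{z_0,\dots,z_k\}$ again. The retained outcome therefore has probability proportional to

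$$\begin{cases}\mu'_{z_k}(S)&\text{if $S$ is terminal},\\ \mu'_{z_k}(S)\,e_j&\text{if $S$ is a step to $j$},\end{cases}$$

where $e_j$ is the probability that the chain started at $j$ stops without visiting $\{z_0,\dots,z_k\}$. These numbers solve a nonsingular rational linear system. At most $n$ such choices generate the entire result of the stretch, in expected polynomial time.

To count the stretches, call a pair $(i,u)$ *unfinished* if VISIT($i$) is executing line 2, $u\in G_i$, and the turn of $u$ is not over. There are fewer than $n^2$ such pairs, and only draws create them.

If a stretch starting at $v$ ends in a non-branching outcome, that outcome contains no node of $Y$. All calls on the path then return, including VISIT($v$). This either ends the top-level call or finishes an old pair, and it leaves no new unfinished pairs. At most $n^2$ such stretches can therefore occur in succession.

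By Proposition 8, a top-level call has at most $(n^2+1)(20n+1)$ stretches in expectation. The work between stretches is polynomial. This proves that exact sampling takes expected polynomial time whenever $\rho\le1$.

### 3.5 NORMALIZING CONSTANT

The normalizing constant is $Z(V)\prod_i\sum_Sw_i(S)$. We estimate $Z(V)$ by the standard method of telescoping ratios (cf. Jerrum et al., 1986).

For $t\ge0$, add $t$ to each $\mu_i(\emptyset)$, and let $Z_t$ be the resulting total weight of DAGs. The parent matrix becomes $P/(1+t)$, so our sampler applies. We have

$$t^n\le Z_t\le(1+t)^n,\qquad 0\le Z_t-Z_0\le(1+t)^n-1.$$

Moreover, $Z_0=Z(V)\ge z$, where $z$ is the product of the smallest positive values of the $\mu_i$.

Given $\delta\in(0,1)$, put $t_k:=\lceil10n/\delta\rceil(1+1/n)^{-k}$. Let $L$ be the first index with $(1+t_L)^n-1\le\delta z/10$. Then $L$ is polynomially bounded, and both $Z_{t_0}/t_0^n$ and $Z_{t_L}/Z_0$ lie in $[1,e^{\delta/10}]$.

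For a DAG sampled at $t_k$, the ratio of its weights at $t_{k+1}$ and $t_k$ lies in $[1/e,1]$ and has mean $Z_{t_{k+1}}/Z_{t_k}$. By Hoeffding's inequality, polynomially many samples estimate all $L$ means within relative error $\delta/(10L)$, with probability at least $7/8$. The product of the estimates, multiplied by $t_0^n$, then approximates $Z(V)$ within relative error $\delta$.

Stopping at eight times the bound on the expected running time gives an FPRAS. This completes the proof of Theorem 1.

## 4 PROOF OF THEOREM 2

If all rules have mean at most 1, then $\rho\le1$ and Theorem 1 applies. If all rules are deterministic, only one digraph has positive weight. This proves part (a).

For part (b), fix a rule $f\in\Gamma$ of arity $K$ and mean $m>1$. Fix also a rule $g\in\Gamma$ that is not deterministic, possibly $g=f$. Some slot of $g$ is chosen with a probability $p\in(0,1)$.

In this section, probabilities refer to independent parent choices, without conditioning on acyclicity, unless stated otherwise. We say that a node *reaches* its ancestors.

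### 4.1 JUNCTIONS

Let $p_x$ be the probability that $f$ chooses slot $x$. We use two Galton–Watson processes. In the *forward* process, the number of offspring is the size of a set drawn from $f$. In the *backward* process, it is a sum of independent Bernoulli variables with means $p_1,\dots,p_K$. Both have mean $m$. Let $\theta>0$ and $\theta'>0$ be their survival probabilities.

We need two standard facts about a Galton–Watson process $Y_t$ with bounded offspring of mean $m>1$ (Athreya and Ney, 1972, Ch. I). First, $\mathbb E[Y_t^2]=O(m^{2t})$. Second, $Y_t/m^t$ converges almost surely, and the limit is almost surely positive on the event of survival.

A *junction* consists of layers $0,\dots,2T$. Each node outside the last layer has rule $f$, with candidates in the next layer. Some nodes of layer 0 are designated *entries*, and some nodes of layer $2T$ are designated *exits*. Let $A$ be the random set of entries that reach layer $T$, and let $B$ be the random set of exits reached from layer $T$.

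**Lemma 9.** *For every $d\ge1$ and $\eta>0$, there is a junction with $d$ entries and $d$ exits, in which every node is a candidate of at most $K$ nodes, such that:*

*(i) With probability at least $1-\eta$, every entry in $A$ reaches every exit in $B$.*

*(ii) The law of $(A,B)$ is within total variation distance $\eta$ of the ideal law, which includes each entry with probability $\theta$ and each exit with probability $\theta'$, all independently.*

*Proof.* We construct a random junction and let $T\to\infty$. Put $W:=\lceil m^{3T/2}\rceil$, and let each layer be a copy of $\mathbb Z_W$. Take independent uniform permutations $\sigma_0,\dots,\sigma_{2T-1}$ of $\mathbb Z_W$. The candidate in slot $x$ of node $b$ in layer $t$ is node $\sigma_t(b+x)$ in layer $t+1$.

The candidates of a node are distinct, and each node outside layer 0 is a candidate exactly once for each slot. The entries are the nodes $K,2K,\dots,dK$ of layer 0, and the exits are any $d$ fixed nodes of the last layer. For now, probabilities include the choice of the permutations.

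*Growth.* To *prune* a subset of $\mathbb Z_W$, delete every element at cyclic distance less than $K$ from another element. Pruning a uniform subset of size $k$ deletes at most $2Kk^2/W$ elements in expectation.

Starting from an entry, let $C_0$ consist of that entry. Obtain $C_{t+1}$ by pruning $C_t$ and taking all parents of the remaining nodes. These nodes have disjoint candidate sets, so they produce independent forward offspring. Because of $\sigma_t$, the set $C_{t+1}$ is uniform given its size and the earlier history.

Starting from an exit, let $C_0$ consist of that exit. Given $C_t$ in layer $2T-t$, prune the uniform set $\sigma_{2T-t-1}^{-1}(C_t)$. For each remaining $b$ and each slot $x$, put node $b-x$ of layer $2T-t-1$ into $C_{t+1}$ if it chooses slot $x$. All the nodes $b-x$ are distinct, so this gives independent backward offspring.

In either direction, give each pruned element an independent fictitious line of descendants. The real and fictitious individuals together form a Galton–Watson process $Y_t\ge|C_t|$, and

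$$\mathbb E\big[Y_T-|C_T|\big]\le\sum_{t<T}m^{T-t}\,\frac{2K\,\mathbb E[Y_t^2]}{W}=O(m^{T/2}).$$

Call the entry or exit *large* if $|C_T|\ge m^{0.9T}$. By Markov's inequality and the convergence of $Y_t/m^t$, the probability of being large tends to $\theta$ for an entry and to $\theta'$ for an exit.

*Meeting.* The final sets of an entry and an exit both lie in layer $T$. They depend on different halves of the junction, so they are independent, and the former is uniform given its size. If both are large, they are disjoint with probability at most $\exp(-m^{1.8T}/W)$, which tends to 0.

*Fixing the permutations.* We may assume $\eta<1$. Put $\eta_0:=\eta/(6d)$. Choose $t_0$ so that each Galton–Watson process survives $t_0$ generations with probability within $\eta_0$ of its survival probability.

Let $\mathcal T$ be the event that the candidate neighborhoods of depth $t_0$, taken forward from the entries and backward from the exits, are disjoint trees. This event depends only on the permutations. Its probability tends to 1, because the neighborhoods have bounded size.

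Call an entry *alive* if it reaches layer $t_0$, and an exit *alive* if it is reached from layer $2T-t_0$. For any permutations in $\mathcal T$, these $2d$ events are independent, with probabilities within $\eta_0$ of $\theta$ or $\theta'$, respectively.

Every large entry or exit belongs to $A\cup B$, and every member of $A\cup B$ is alive. Consider the event that some alive entry or exit is not large, or that some large entry fails to reach some large exit. By the estimates above, it has probability at most $2d\eta_0+o(1)$.

For large $T$, we can therefore fix permutations in $\mathcal T$ for which this event has conditional probability at most $4d\eta_0$. Outside the event, $A$ and $B$ consist exactly of the alive entries and exits, and all pairs are connected. This proves (i), and it proves (ii) with error at most $4d\eta_0+2d\eta_0=\eta$. ∎

### 4.2 REDUCTION

We use the following consequence of the PCP theorem (Papadimitriou and Yannakakis, 1991; Arora et al., 1998). For some constants $\Delta$ and $\gamma_0>0$, given an integer $k$ and a graph with $N_0$ vertices and maximum degree at most $\Delta$, it is NP-hard to distinguish whether its minimum vertex cover has size at most $k$ or at least $k+\gamma_0N_0$.

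Apply the reduction of Karp (1972). Replace each vertex $v$ by an arc $v^-\to v^+$, and each edge $uv$ by the arcs $u^+\to v^-$ and $v^+\to u^-$. The minimum size of a feedback arc set in the resulting digraph $D$ equals the minimum size of a vertex cover.

The digraph $D$ has $M\le(\Delta+1)N_0$ arcs and $N\le2M$ vertices, and its indegrees and outdegrees are at most $\Delta$. Thus, for a rational constant $\gamma>0$, it is NP-hard to distinguish the following cases, where we may assume $k\le M$.

- **Yes:** $D$ has a feedback arc set of size at most $k$.
- **No:** Every feedback arc set of $D$ has size at least $k+\gamma M$.

*Constants.* Since $0<\theta\theta'p<1$, we can choose an integer $\ell$ such that

$$q:=(1-\theta\theta'p)^\ell\quad\text{satisfies}\quad 0<q^\gamma\le2^{-9}.$$

Take a junction from Lemma 9 with $d:=\Delta\ell$. Choose its error $\eta$ so small that $2\eta\le q^{2\Delta}$ and that $\eta$ is at most half of every positive point probability of the ideal law. Each value of $(A,B)$ with positive ideal probability then has true probability within a factor 2 of the ideal one.

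Call the junction *faulty* if the event in Lemma 9(i) fails or if $(A,B)$ takes a value of ideal probability zero. This has probability at most $2\eta$. The junction does not depend on $D$, so it can be built into the reduction.

*Construction.* Take one copy of the junction for each vertex of $D$. For each arc $x\to y$, create $\ell$ *links*. A link joins an unused exit of junction $x$ to an unused entry of junction $y$. The exit gets rule $g$, with the entry in the slot that is chosen with probability $p$. Its other slots hold fresh nodes without candidates. All remaining nodes in the last layers have no candidates.

This is an instance of DAG SAMPLING($\Gamma$) with $n=O(M)$ nodes, each a candidate of at most $K$ nodes. Its normalizing constant is positive, because the digraph is acyclic whenever no exit chooses its linked entry.

A link is *open* if its exit belongs to the set $B$ of its junction, its entry belongs to the set $A$ of its junction, and the exit chooses the entry as a parent. An arc of $D$ is *closed* if none of its links is open. Under the ideal laws, the arcs are closed independently, each with probability $q$.

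Let $X(G)$ consist of the closed arcs and all arcs incident to faulty junctions.

**Lemma 10.** *If the closed arcs form a feedback arc set of $D$, then $G$ is acyclic. If $G$ is acyclic, then $X(G)$ is a feedback arc set of $D$.*

*Proof.* Follow a cycle of $G$ from children to parents. It alternates between links and paths that cross a junction from an entry to an exit. All its links are therefore open, and it projects to a closed walk in $D$ that uses no closed arc.

Conversely, suppose that a cycle of $D$ avoids $X(G)$. Choose an open link for each of its arcs. None of its junctions is faulty, so in each junction the chosen entry reaches the chosen exit. These paths and links form a cycle in $G$. ∎

**Proposition 11.** *In the Yes case, $Z(V)\ge4^{-M}q^k$. In both cases,*

$$\Pr\big[\,|X(G)|\ge k+\gamma M\,\big]\le16^{-M}q^k.$$

*Proof.* The choices inside different junctions are independent of each other and of the choices of the exits. Comparing each junction with its ideal law, we see that a fixed set of at most $k$ arcs is closed with probability at least $2^{-N}q^k\ge4^{-M}q^k$. Lemma 10 gives the first claim.

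For the second claim, fix a set $F$ of junctions and a set $X$ of arcs. Suppose that exactly the junctions in $F$ are faulty and that $X(G)=X$. Then the arcs of $X$ not incident to $F$ are closed, and there are at least $|X|-2\Delta|F|$ of them. Comparing the junctions outside $F$ with their ideal laws bounds the probability of this event by

$$(2\eta)^{|F|}\,2^N q^{|X|-2\Delta|F|}\le2^Nq^{|X|}.$$

Summing over all $F$ and all $X$ with $|X|\ge k+\gamma M$ gives at most

$$2^{2N+M}q^{k+\gamma M}\le2^{5M}2^{-9M}q^k=16^{-M}q^k. \qquad ∎$$

In the No case, every acyclic $G$ has $|X(G)|\ge k+\gamma M$ by Lemma 10, and hence $Z(V)\le16^{-M}q^k$. The bounds for the two cases differ by a factor $4^M$.

Choose $c>1$ so that $c^n\le1.5^M$ on all constructed instances, and fix a rational $\tilde q$ within a factor $1.1$ of $q$. Comparing a $c^n$-approximation of $Z(V)$ with $8^{-M}\tilde q^{\,k}$ then distinguishes the two cases. A randomized polynomial-time approximation would thus give $\mathrm{NP}\subseteq\mathrm{BPP}$, which implies NP = RP.

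For sampling, consider the Yes case. By Proposition 11, a DAG drawn from $\nu_V$ satisfies $|X(G)|<k+\gamma M$ with probability at least $1-4^{-M}\ge3/4$. A sampler with total variation error $1/2$ therefore yields a feedback arc set of size less than $k+\gamma M$ with probability at least $1/4$. Stopping it at eight times its expected time bound leaves a success probability of at least $1/8$.

The set $X(G)$ can be computed and checked in polynomial time, and no such feedback arc set exists in the No case. Again NP = RP follows. This completes the proof of Theorem 2.

### 4.3 SYMMETRIC WEIGHTS

*Proof of Corollary 3.* A node with $K'\le K$ candidates has mean at most 1 exactly when

$$\sum_{k\ge2}(k-1)\binom{K'}k w(k)\le w(0).$$

The left side is nondecreasing in $K'$.

If the inequality is strict for $K$, then (1) holds with $h=\mathbf 1$ and a constant $\alpha<1$. Section 3.3 gives expected time $O(n)$.

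At equality, take $h=\mathbf 1$ and pad as in Section 3.4.1. Now $a_i=\mu_i(\emptyset)$ is bounded below by a positive constant. The padded instance thus satisfies (1) with $\alpha=1-\Omega(1/n)$. Each round takes $O(n^2)$ expected time without any skipping, and at most two rounds are needed in expectation.

If the inequality fails, the rule of arity $K$ has mean greater than 1. It is not deterministic, because $w(0)>0$. Theorem 2(b) applies to this single rule. ∎

## 5 PRACTICE

We have not run experiments. When all mean numbers of parents are bounded away from 1 from below, the sampler consists of the three lines of Section 3.2 and needs no tables over node subsets or linear algebra. We have not optimized the polynomial for the general critical case.

The condition $\rho\le1$ is natural for sparse priors and for distributions that nearly respect a node order. We do not expect it to hold for typical posteriors from informative data, where two dependent variables each favor the other as a parent. The basic sampler remains exact on such inputs, but its time bound is lost. Two simple extensions widen its range.

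First, suppose $\rho\le\alpha$ for a rational $\alpha>1$, and $\mu_i(\emptyset)>0$ for all $i$. Adding a marked empty set of weight $\alpha-1$ to each $\mu_i$ brings the spectral radius down to at most 1. Given the sampled graph, each parentless node $i$ is independently unmarked with probability $\mu_i(\emptyset)/(\mu_i(\emptyset)+\alpha-1)$. Rejecting marked outputs therefore gives an exact sampler whose expected time is at most a polynomial times

$$\prod_i\Big(1+\frac{\alpha-1}{\mu_i(\emptyset)}\Big).$$

Second, strongly interacting nodes can be grouped into small blocks. A block $B$ draws its parent sets jointly from $\nu_B$, using the sampler of Talvitie et al. (2019), and line 3 rejects when the newly assigned blocks contain a cycle meeting $B$. A rejection still requires another block to choose a parent in $B$. The arguments of Sections 3.2 and 3.3 therefore apply to the matrix of probabilities that one block chooses a parent in another. If its spectral radius is bounded away from 1 from below, the cost is exponential only in the block size.

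Finally, Theorem 2 concerns worst-case candidate sets, and structured instances with $\rho>1$ can be easy. Symmetric weights with all nodes as candidates are one example (Talvitie et al., 2019). Another is the uniform distribution on acyclic orientations of an undirected graph, which is the limit $\lambda\to\infty$ when candidacy is mutual and for which an FPRAS was found recently (arXiv:2612.26431; arXiv:2612.28979). We leave open the classification of rules under mutual candidacy.
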